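# A Letter on the Worst-Case Weight Growth of Gradient Learning with Time-Varying Matrix Learning Rates

Claude

*Autonomous unpublished manuscript*

*Abstract* — When the learning rate is a time-varying matrix, every gradient update can have spectral radius one while the weights diverge. This letter determines how fast they can grow in an in-parameter-linear neural architecture. For every sequence of positive definite learning rates, the logarithm of the worst-case error amplification lies between $\mathcal E/(Cd)$ and $\mathcal E$. Here $d$ is the number of weights, $C$ is an absolute constant, and $\mathcal E$ is the total-variation denoising energy of the sequence in Hilbert's projective metric. The factor $d$ is optimal. The estimate yields a necessary and sufficient stability condition, with and without momentum, the weight decay needed for bounded-input bounded-state stability, and a real-time monitor.

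## I. Introduction

Bukovsky et al. [1] wrote the gradient learning rules of in-parameter-linear nonlinear neural architectures (IPLNAs) as one linear time-varying system. Its variants, including normalized least mean squares (NLMS), recursive least squares (RLS) and ADAM [2], differ mainly in the learning rate. They proposed to secure bounded-input bounded-state (BIBS) and input-to-state stability (ISS) by watching the norm or spectral radius of each update.

With two or more weights, a single-sample update always has the eigenvalue one, so the strict contraction assumed in [1] is unavailable. One can only require a spectral radius of at most one. For a scalar learning rate, this makes the update nonexpansive. For a matrix learning rate, including one rate per weight, it does not. The following is known about that case:

- Time-varying matrix step sizes can destroy the robustness of LMS [3], [4]. A related failure of ADAM was repaired by making the rates monotone [5].
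- Variable metric methods are stable if the metrics are uniformly bounded above and below and monotone up to summable factors [6], a hypothesis that remains in current use [7]. In finite dimension it forces finite total variation. Decay of the one-step variation is also used for central limit theorems [8].
- For general matrix families, a quadratic norm estimates the growth exponent with an additive error of $\frac12\log d$ per step [9]. This cannot separate bounded from growing products, and boundedness is undecidable in general [10].

This letter estimates the worst-case growth from both sides, with a multiplicative error in the exponent and no regularity assumption on the learning rates (Theorem 1). The governing quantity is a matrix version of the Rudin–Osher–Fatemi denoising functional [11]. In particular, finite variation is not the stability boundary. For well-conditioned rates and steps bounded away from the stability limit, the exact condition is *finite variation plus a square-summable remainder*.

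Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean or spectral norm, and $|x|_P^2=x^TP^{-1}x$ for positive definite $P$.

## II. Background on IPLNAs and Matrix Learning Rates

An IPLNA has the output $g_k^Tw_k$, where the feature vector $g_k\in\mathbb R^d$ does not depend on the weights $w_k$. Gradient learning with target $y_k$ and learning rate $M_k\succ0$ reads

$$w_{k+1}=A_kw_k+u_k,\qquad A_k=I-M_kg_kg_k^T,\qquad u_k=M_kg_ky_k. \tag{1}$$

The spectral radius of $A_k$ is at most one exactly when $g_k^TM_kg_k\le2$. For a batch, $g_kg_k^T$ is replaced by the batch Hessian. The targets are *realizable* if $y_k=g_k^Tw_*$ for some $w_*$. The error $x_k=w_k-w_*$ then obeys $x_{k+1}=A_kx_k$.

***Definition 1:*** A *schedule* is a sequence $(M_k,\mu_k)_{k\ge0}$ with $M_k\succ0$ and $0<\mu_k\le2$. A sample is *admissible* at time $k$ if $g^TM_kg\le\mu_k$. The admissible updates and the *worst-case amplification* are

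$$\mathcal A_k=\{I-M_kS:\ 0\preceq S\preceq\mu_kM_k^{-1}\},\qquad \Gamma_{j,n}=\max_{A_k\in\mathcal A_k}\|A_{n-1}\cdots A_j\|. \tag{2}$$

We write $\Gamma_n=\Gamma_{0,n}$ and $b_k=\mu_k/(2-\mu_k)\in(0,\infty]$. □

Thus $\Gamma_n$ is the best bound that can be inferred from the schedule alone. If the rates are computed from the data, upper bounds on $\Gamma_n$ apply to each run of (1). Lower bounds concern the same schedule with other data.

***Lemma 1:*** A vector $x'$ equals $Ax$ for some $A\in\mathcal A_k$ if and only if

$$|x'|_{M_k}^2+b_k^{-1}|x-x'|_{M_k}^2\le|x|_{M_k}^2. \tag{3}$$

In that case a single admissible sample takes $x$ to $x'$. □

***Proof:*** Change coordinates so that $M_k=I$, and put $s=x-x'$. Then (3) reads $\|s\|^2\le\mu_ks^Tx$. This holds for $s=Sx$ because $S^2\preceq\mu_kS$. Conversely, take $S=ss^T/(s^Tx)$, or $S=0$ if $s=0$. ∎

Relaxed projections and proximal steps also satisfy (3) when a solution is placed at the origin [6, Eq. (5.2)]. The upper bounds below therefore cover them too.

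We compare learning rates by half of Hilbert's projective metric,

$$\delta(P,Q)=\frac12\log\frac{\lambda_{\max}(P^{-1}Q)}{\lambda_{\min}(P^{-1}Q)}.$$

This pseudometric ignores scalar factors. It is invariant under a common congruence and under inversion of both arguments.

***Definition 2:*** Let $\varphi_k(t)=\min\{t,\ \log(1+2b_k(\cosh t-1))\}$, with $\varphi_k(t)=t$ if $\mu_k=2$. The *energy* of a schedule is

$$\mathcal E_{j,n}=\inf\ \sum_{k=j}^{n-1}\Big[\delta(P_{k-1},P_k)+\varphi_k\big(\delta(P_k,M_k)\big)\Big], \tag{4}$$

where the infimum is over positive definite paths with $P_{j-1}=I$. We write $\mathcal E_n=\mathcal E_{0,n}$. □

The path $P_k$ is a denoised copy of $M_k$. It pays its own length, and it pays about $b_kt^2$ for a small misfit $t$.

## III. Worst-Case Growth of IPLNA Gradient Learning

This section proves the main result.

***Theorem 1:*** There is an absolute constant $C$ such that, for every schedule and all $j<n$,

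$$\log\Gamma_{j,n}\ \le\ \mathcal E_{j,n}\ \le\ Cd\,\log\Gamma_{j,n}. \tag{5}$$

The order $d$ is optimal. For every $d$, some periodic schedule of diagonal matrices has $\mathcal E_n\ge\frac d{144}\log\Gamma_n>0$ at all positive multiples $n$ of $d$. □

The left inequality rests on a one-step estimate.

***Lemma 2:*** If $A\in\mathcal A_k$ and $t=\delta(P,M_k)$, then $|Ax|_P\le e^{\varphi_k(t)}|x|_P$. □

***Proof:*** Drop the index, take $M=I$, and scale $Q=P^{-1}$ so that its spectrum lies in $[e^{-t},e^t]$. Put $a=\mu/2$, $x'=Ax$ and $r=|x'|_P/|x|_P$. Since $A=(1-a)I+aR$ with $\|R\|\le1$,

$$r\le1+a(e^t-1)\le e^t. \tag{6}$$

It remains to prove $r\le1+4z$ for $\mu<2$, where $z=b(\cosh t-1)/2$. With $s=x-x'$, inequality (3) gives

$$|x'|_P^2-|x|_P^2\le-\frac{\|s\|^2}b-s^T(Q-I)(x+x')\le\frac b4\|(Q-I)(x+x')\|^2\le z\,|x+x'|_P^2.$$

The last step uses $(q-1)^2/q\le2(\cosh t-1)$ on the spectrum of $Q$. Hence $r-1\le z(r+1)$, which suffices if $r\le3$. If $r>3$, then (6) forces $ae^t>1$, and

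$$r-1\le b(1-a)(e^t-1)\le b(1-e^{-t})(e^t-1)=4z.\qquad∎$$

For the right inequality, we must construct a cheap path from the sole knowledge that $\Gamma_n$ is small. As in the classical construction of extremal norms [12], we start from the reachable sets. Let $K_0$ be the unit ball and

$$K_{k+1}=\operatorname{conv}\bigcup_{A\in\mathcal A_k}AK_k,\qquad \Delta_k=\log\frac{\operatorname{vol}K_{k+1}}{\operatorname{vol}K_k}.$$

These are origin-symmetric convex bodies, called simply *bodies* below. They increase because $I\in\mathcal A_k$, and $K_n\subset\Gamma_nK_0$. Therefore

$$\Delta_k\ge0,\qquad\sum_{k<n}\Delta_k\le d\log\Gamma_n. \tag{7}$$

Both terms of (4) will be charged to this volume growth. To lose no further factor of $d$, we describe shapes by medians, in the spirit of projection-based robust scatter estimation [13].

***Definition 3:*** Let $X$ be uniform on a body $K$, and let $p,q$ be linearly independent. Let $F_K$ be the distribution function, and $\operatorname{med}_K(p,q)$ the median, of $\log(|p^TX|/|q^TX|)$. Put

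$$D(K,L)=\sup_{p,q}|\operatorname{med}_K(p,q)-\operatorname{med}_L(p,q)|.\qquad□$$

The pseudometric $D$ is invariant under a common invertible linear map. We identify a matrix $P$ with the ellipsoid $\{|x|_P\le1\}$. Reflection symmetry of the ball gives $\operatorname{med}_P(p,q)=\frac12\log(p^TPp/q^TPq)$, so

$$D(P,Q)=\delta(P,Q). \tag{8}$$

We use four classical facts:

- Marginals of the uniform distribution on a convex body are log-concave [14].
- For an even log-concave probability density $f$ on $\mathbb R^2$, the function $N(\xi)=\big(\int_0^\infty f(v\xi)\,v\,dv\big)^{-1/2}$ is a norm [15].
- Every norm $N$ on $\mathbb R^2$ satisfies $N\le N_0\le\sqrt2N$ for some inner-product norm $N_0$ [16].
- A log-concave density on $\mathbb R$ with variance one is bounded by one [17].

***Lemma 3:*** For all bodies $K$ and $L$:

(a) The derivative of $\log\frac{F_K}{1-F_K}$ is at least $\frac12$. It is at least $1$ if $K$ is an ellipsoid.

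(b) If $K\subset L$, then $D(K,L)\le4\log(\operatorname{vol}L/\operatorname{vol}K)$.

(c) The covariance matrix $J$ of the uniform distribution on $K$ satisfies $D(K,J)\le3$. □

***Proof:*** (a) Let $f$ be the density of $(p^TX,q^TX)$. The ratio $p^TX/q^TX$ has the density $h(r)=2N(r,1)^{-2}$. Thus $h_0\le h\le2h_0$, where $h_0=2N_0(r,1)^{-2}$ is a multiple of a Cauchy density, say with center $r_0$ and scale $\nu$. For an ellipsoid we may take $h=h_0$.

Let $F_0(s)$ be the Cauchy probability of $[-e^s,e^s]$. Then $\pi F_0(s)$ is the angle under which this interval is seen from the point $(r_0,\nu)$. Hence

$$\cot\pi F_0(s)=\frac{r_0^2+\nu^2-e^{2s}}{2\nu e^s}=-c\sinh(s-s_0),$$

where $e^{2s_0}=r_0^2+\nu^2$ and $c=e^{s_0}/\nu\ge1$. We have $c\cosh(s-s_0)\ge(1+\cot^2\pi F_0)^{1/2}$. Differentiation therefore gives

$$F_0'\ge\frac{\sin\pi F_0}{\pi}\ge F_0(1-F_0),$$

which is the claim for ellipsoids. In general, the derivative in question is $F'/F+F'/(1-F)$, and both fractions are unaffected by normalization of the density. Passing from $h_0$ to $h$ does not decrease the numerators and at most doubles the denominators.

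(b) Let $\Delta$ be the logarithm of the volume ratio and $s=\operatorname{med}_K(p,q)$. Both $F_L(s)$ and $1-F_L(s)$ are at least $e^{-\Delta}/2$. Hence

$$\Big|\log\frac{F_L(s)}{1-F_L(s)}\Big|\le\log(2e^\Delta-1)\le2\Delta.$$

By (a), the median for $L$ is within $4\Delta$ of $s$.

(c) Rescaling $p$ or $q$ shifts both medians equally. So let $p^TX$ and $q^TX$ have variance one, which makes $\operatorname{med}_J(p,q)=0$. Each of the events $|p^TX|>2$ and $|q^TX|<\frac18$ has probability at most $\frac14$. Thus $\operatorname{med}_K(p,q)\le\log16<3$. Exchanging $p$ and $q$ gives the lower bound. ∎

The next lemma shows that a reachable set must gain volume whenever its shape differs from the current learning rate.

***Lemma 4:*** $\varphi_k\big(D(K_k,M_k)\big)\le64\pi^2\Delta_k$. □

***Proof:*** Choose coordinates with $M_k=I$, drop the index, and write $K'=K_{k+1}$. The median changes sign when $p$ and $q$ are exchanged. It thus suffices to bound $\varphi(t)$ for unit vectors $p,q$ with $t=\operatorname{med}_K(p,q)>0$. Put $\tau=e^t-1$.

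Let $\psi$ be the density of the polar angle of the projection of $X$ onto the plane $\Pi=\operatorname{span}(p,q)$. It is continuous, being the inverse square of a norm on the unit circle. The event $|p^TX|\ge e^t|q^TX|$ depends only on this angle and has probability $\frac12$. For a uniform angle its probability is at most $1/(1+e^t)$, by Lemma 3(a) for the ball. Therefore

$$2\pi\max\psi\ge1+\tau/2. \tag{9}$$

Set

$$\varepsilon=\frac{\min\{1,b,b\tau\}}{16\pi},\qquad\gamma=\frac{2\varepsilon^2}b\le\varepsilon,\qquad\lambda=\sqrt{1-\gamma}.$$

For $|\omega|\le\varepsilon$, let $T_\omega$ act on $\Pi$ as $\lambda$ times the rotation by $\omega$, and on $\Pi^\perp$ as the identity. Since $|1-\lambda e^{i\omega}|^2\le\gamma^2+\varepsilon^2\le2\varepsilon^2$, every pair $(x,T_\omega x)$ satisfies (3). Hence $T_\omega K\subset K'$.

The volume of $T_\omega K$ per unit polar angle is $\lambda^2\psi(\theta-\omega)\operatorname{vol}K$. Comparing with $K'$ at each angle gives

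$$e^\Delta\ge(1-\gamma)\int_0^{2\pi}\max_{|\omega|\le\varepsilon}\psi(\theta-\omega)\,d\theta. \tag{10}$$

For $0<v<\max\psi$, let $\ell(v)$ be the length of the nonempty set $\{\psi>v\}$. Its $\varepsilon$-neighborhood on the circle has length at least

$$\min\{2\pi,\ \ell(v)+2\varepsilon\}\ge\ell(v)+\frac\varepsilon\pi\big(2\pi-\ell(v)\big).$$

Integrate over $v$, and use (9) and $\int\ell(v)\,dv=1$. The integral in (10) is then at least $1+u$, where $u=\varepsilon\tau/(2\pi)$. The choice of $\varepsilon$ ensures $\gamma\le u/4$ and $\gamma\le1/4$. Thus $e^\Delta\ge(1-\gamma)(1+u)\ge1+u/2$. Finally,

$$e^{\varphi(t)}-1=\min\Big\{\tau,\frac{b\tau^2}{1+\tau}\Big\}\le16\pi\varepsilon\tau\le64\pi^2(e^\Delta-1)\le e^{64\pi^2\Delta}-1.\qquad∎$$

***Proof of Theorem 1:*** By shifting time, assume $j=0$.

*Left inequality.* Given a path, rescale $P_0,P_1,\dots$ successively so that

$$|x|_{P_{k-1}}\le|x|_{P_k}\le e^{\delta(P_{k-1},P_k)}|x|_{P_{k-1}}\quad\text{for all }x.$$

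This does not change its cost in (4), and it gives $\|x_n\|\le|x_n|_{P_{n-1}}$. Alternating the displayed bound with Lemma 2 shows that $\log(\|x_n\|/\|x_0\|)$ is at most the cost.

*Right inequality.* Put $t_k=D(K_k,M_k)$. Let $Q_k$ be whichever of $M_k$ and the covariance matrix of $K_k$ is closer to $K_k$. By Lemma 3(c),

$$r_k:=D(K_k,Q_k)\le\min\{t_k,3\}.$$

Starting from $P_{-1}=I$, keep $P_k=P_{k-1}$ if $D(K_k,P_{k-1})\le2r_k$, and put $P_k=Q_k$ otherwise. Since $\Phi+r\le3(\Phi-r)$ whenever $\Phi\ge2r$, identity (8) gives in both cases

$$\delta(P_{k-1},P_k)\le3\big[D(K_k,P_{k-1})-D(K_k,P_k)\big].$$

Moreover, $D(K_0,P_{-1})=0$, and Lemma 3(b) gives $D(K_{k+1},P_k)\le D(K_k,P_k)+4\Delta_k$. Summation yields

$$\sum_{k<n}\delta(P_{k-1},P_k)\le12\sum_{k<n}\Delta_k.$$

By construction, $\delta(P_k,M_k)\le t_k+2\min\{t_k,3\}$. Replacing $t$ by $t+2\min\{t,3\}$ multiplies both $t$ and $\cosh t-1$ by at most an absolute constant $C_0\ge1$. Since $\log(1+C_0z)\le C_0\log(1+z)$, Lemma 4 implies

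$$\varphi_k\big(\delta(P_k,M_k)\big)\le C_0\varphi_k(t_k)\le64\pi^2C_0\Delta_k.$$

Now (7) proves (5) with $C=12+64\pi^2C_0$. The constructed path does not depend on $n$.

*Optimality.* Let $f_0,\dots,f_{d-1}$ be the standard basis, repeated periodically. Put $\varepsilon=1/(4d)$, $\mu_k=1$ and $M_k^{-1}=I+\varepsilon f_kf_k^T$. With $s_k=x_k-x_{k+1}$, inequality (3) implies

$$\|x_{k+1}\|^2-\|x_k\|^2\le-\|s_k\|^2+2\varepsilon|f_k^Tx_k|\,\|s_k\|.$$

Let $\|x_0\|=1$ and $\Sigma^2=\sum_{k<d}\|s_k\|^2$. For $k<d$ we have $|f_k^Tx_k|\le|f_k^Tx_0|+\sqrt d\,\Sigma$. Summing over one period gives

$$\|x_d\|^2-1\le-\Sigma^2+2\varepsilon(\Sigma+d\Sigma^2)\le2\varepsilon^2.$$

Hence $\log\Gamma_{Nd}\le N\varepsilon^2$.

The $d$ learning rates have mutual distance $2t$, where $t=\frac12\log(1+\varepsilon)\ge\varepsilon/3$. During one period, a path either travels at least $t/2$ or stays within $t/2$ of its starting point. In the second case, at least $d-1$ of its misfits are at least $t/2$, and each costs at least $t^2/8$. In both cases the period costs at least $d\varepsilon^2/144$. Thus $\mathcal E_{Nd}\ge Nd\varepsilon^2/144$, and $\log\Gamma_{Nd}>0$ by (5). ∎

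## IV. Connections to BIBS and ISS Stability

***Definition 4:*** A schedule is *safe* if the weights in (1) are bounded for every initial weight and every sequence of admissible samples with realizable targets. □

***Theorem 2:*** The following are equivalent:

(i) The schedule is safe.

(ii) $\sup_n\Gamma_n<\infty$.

(iii) Some infinite path has finite total cost in (4).

If the condition numbers of the $M_k$ are bounded and $\sup_k\mu_k<2$, these conditions hold exactly when there is a decomposition

$$\frac{M_k}{\operatorname{tr}M_k}=B_k+W_k,\qquad\sum_k\|B_{k+1}-B_k\|<\infty,\qquad\sum_k\mu_k\|W_k\|^2<\infty. \tag{11}$$

For an unsafe schedule, every $w_0\ne w_*$ has an unbounded run. □

***Proof:*** Theorem 1 and the path constructed in its proof give (ii)⇔(iii). Clearly (ii) implies (i).

Suppose that (ii) fails. By submultiplicativity, $\sup_n\Gamma_{j,n}=\infty$ for every $j$. If $x_j\ne0$, the set of $x_{j+1}$ allowed by (3) contains a Euclidean ball of some radius $r>0$. Some continuation therefore has $\|x_n\|\ge r\Gamma_{j+1,n}$, and Lemma 1 realizes it by single samples. Repeating this with ever larger thresholds produces one unbounded run.

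For (11), normalize all matrices to trace one. The $M_k$, together with any path of finite length, then lie in a compact convex set of positive definite matrices. On such a set, $\delta$ is comparable to the norm distance, and $\varphi_k(t)$ is comparable to $\mu_kt^2$ uniformly in $k$. Thus (iii) implies (11). Conversely, project $B_k$ onto such a set in the Frobenius norm. This keeps both sums in (11) finite and gives a path for (iii). ∎

***Corollary 1:*** Let the $M_k$ have bounded condition numbers and $\sup_k\|M_k\|<2$. The weights are bounded for all realizable data with $\|g_k\|\le1$ if and only if (11) holds with $\mu_k=\|M_k\|$. □

***Proof:*** The unit ball of features lies between the admissible sets for $\mu_k=\lambda_{\min}(M_k)$ and $\mu_k=\|M_k\|$. Condition (11) is the same for both. ∎

The same condition governs the momentum form used by ADAM,

$$m_{k+1}=\beta m_k+(1-\beta)g_k(g_k^Tw_k-y_k),\qquad w_{k+1}=w_k-M_km_{k+1},\qquad m_0=0. \tag{12}$$

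***Theorem 3:*** Let $0<\beta<1$ and $\underline\eta I\preceq M_k\preceq\bar\eta I$, where

$$0<\underline\eta\le\bar\eta<2\,\frac{1-\sqrt\beta}{1+\sqrt\beta}.$$

The weights in (12) are bounded for all initial weights and all realizable data with $\|g_k\|\le1$ if and only if (11) holds with $\mu_k=1$. □

The proof is in the Appendix.

With arbitrary bounded targets, even LMS with a scalar rate can drift [18]. A standard remedy is weight decay,

$$w_{k+1}=e^{-\sigma}A_kw_k+u_k,\qquad\sigma\ge0. \tag{13}$$

The energy on sliding windows tells how much decay is needed.

***Theorem 4:*** Let $\mu_k=\mu$ and $0\prec\underline\eta I\preceq M_k\preceq\bar\eta I$. Put $\bar{\mathcal E}=\limsup_{N\to\infty}N^{-1}\sup_j\mathcal E_{j,j+N}$. There is a threshold $\sigma_*$ with

$$\bar{\mathcal E}/(Cd)\le\sigma_*\le\bar{\mathcal E}$$

and the following properties. For $\sigma>\sigma_*$, system (13) is ISS, and hence BIBS stable, uniformly over admissible samples. For $\sigma<\sigma_*$, some bounded admissible samples with $|y_k|\le1$ make the weights unbounded from $w_0=0$. □

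***Proof:*** The sequence $a_N=\sup_j\log\Gamma_{j,j+N}$ is finite and subadditive. Let $\sigma_*=\lim a_N/N$. Its bounds follow from (5).

If $\sigma>\sigma_*$, then $e^{-\sigma N}\Gamma_{j,j+N}\le Lq^N$ for some $L$ and $q<1$. Unfolding (13) gives

$$\|w_n\|\le Lq^n\|w_0\|+\frac L{1-q}\sup_k\|u_k\|.$$

If $\sigma<\sigma_*$, then $e^{-\sigma(n-j)}\Gamma_{j,n}$ is unbounded. By submultiplicativity, it remains so among windows that start after any prescribed time. Choose such a window and a product $\Phi$ attaining $\Gamma_{j,n}$, and feed zero samples until time $j-1$.

At that time, choose $g$ with $g^TM_{j-1}g=\mu$ and with $M_{j-1}g$ along a top right singular vector of $\Phi$. For one of the targets $y=\pm1$, we get $\|\Phi w_j\|\ge(\mu\underline\eta)^{1/2}\Gamma_{j,n}$. Continue with zero targets, using Lemma 1 to reach $w_n=e^{-\sigma(n-j)}\Phi w_j$. Repetition makes the weights unbounded, while $\|g_k\|^2\le\mu/\underline\eta$ throughout. ∎

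## V. Consequences for Real Applications

The energy can be tracked online. Let $P\#_sM=P^{1/2}(P^{-1/2}MP^{-1/2})^sP^{1/2}$ be the weighted geometric mean. Starting from $P_{-1}=I$, compute

$$t_k=\delta(P_{k-1},M_k),\quad c_k=\varphi_k(t_k),\quad P_k=P_{k-1}\#_{c_k/t_k}M_k,\quad\hat{\mathcal E}_n=2\sum_{k<n}c_k, \tag{14}$$

with $P_k=P_{k-1}$ if $t_k=0$. For one learning rate per weight, this takes $O(d)$ operations per sample. Balancing movement against misfit in this way is borrowed from online optimization [19].

***Corollary 2:*** For every schedule, $\log\Gamma_n\le\hat{\mathcal E}_n$. If all $M_k$ have condition number at most $\kappa$, then also $\hat{\mathcal E}_n\le72\kappa^{2/3}\mathcal E_n$. In that case the monitor stays bounded exactly when the schedule is safe. □

***Proof:*** The path (14) moves by $c_k$ and has misfit $t_k-c_k$. Hence $\mathcal E_n\le\hat{\mathcal E}_n$, and (5) gives the first claim.

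The geometric mean is monotone in both arguments [20], and $(aQ)\#_s(a'Q)=a^{1-s}a'^sQ$. Therefore

$$\delta(P\#_sM,Q)\le(1-s)\delta(P,Q)+s\,\delta(M,Q). \tag{15}$$

Taking $Q=I$ shows that each $P_k$ has condition number at most $\kappa$, so $t_k\le\log\kappa$. The identity $\cosh t-1=(1+2\cosh\frac t3)^2(\cosh\frac t3-1)$ then gives $c_k\le\Lambda\varphi_k(t_k/3)$ with $\Lambda=9\kappa^{2/3}$.

Let $Q_k$ be any path from $I$, and put $t_k^*=\delta(Q_k,M_k)$. If $t_k^*\le t_k/3$, then $\delta(P_{k-1},Q_k)\ge2t_k/3$, and by (15) the step reduces the distance to $Q_k$ by at least $c_k/3$. Otherwise it increases that distance by at most $c_k\le\Lambda\varphi_k(t_k^*)$. In both cases,

$$\delta(P_k,Q_k)\le\delta(P_{k-1},Q_{k-1})+\delta(Q_{k-1},Q_k)-\tfrac13c_k+\tfrac43\Lambda\varphi_k(t_k^*).$$

Summation gives $\sum_{k<n}c_k\le4\Lambda\mathcal E_n$. ∎

Learning rates are often built from running averages with a polynomially decaying weight on new samples, as in [21]. For independent samples, Theorem 2 identifies the critical exponent.

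***Corollary 3:*** Let $Z_k$ be independent, identically distributed, nonconstant random matrices with trace one and $Z_k\succeq cI$ for some $c>0$. For $0<\alpha\le1$, let

$$R_k=(1-\gamma_k)R_{k-1}+\gamma_kZ_k,\qquad\gamma_k=(k+1)^{-\alpha}.$$

Let $M_k$ be any positive multiple of $R_k^{-1}$, and let $\mu_k=\mu<2$. The schedule is almost surely safe if $\alpha>3/4$ and almost surely unsafe if $\alpha\le3/4$. In both cases $R_k$ almost surely has infinite variation. □

***Proof:*** Inversion preserves $\delta$, so safety is equivalent to (11) for $R_k$. This can be checked entrywise. Let $\xi_k$ be a centered entry of $Z_k$ with variance $v>0$, and let $r_k=(1-\gamma_k)r_{k-1}+\gamma_k\xi_k$. Since $(1-\gamma_k)\gamma_{k-1}\le\gamma_k$, induction gives $\mathbb Er_k^2\le v\gamma_k$.

Split time into consecutive blocks, where a block starting at $k$ has length $2n$ with $n=\lceil\gamma_k^{-2/3}\rceil$. Within a block, $\gamma_i$ is of order $n^{-3/2}$. Thus the sum of $1/n$ over all blocks converges exactly when $\sum\gamma_k^{4/3}$ does, that is, when $\alpha>3/4$.

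For $k\le j\le k+2n$, the difference $r_j-r_k=\sum_{i=k+1}^j\gamma_i(\xi_i-r_{i-1})$ has $L^2$ norm $O(1/n)$. Freezing $r$ at the start of each block therefore costs $O(1/n)$ per block in expected variation plus squared error. This proves safety for $\alpha>3/4$.

Now let $\alpha\le3/4$. We use the conditional Borel–Cantelli lemma: a series of uniformly bounded nonnegative adapted variables diverges almost surely if the series of their conditional means does.

Let $Y$ be the mean of $r$ over the second half of a block minus its mean over the first half. Given the past, $Y$ is a constant plus a linear combination of the block's variables $\xi_i$. In late blocks, the coefficients in the third quarter are at least a constant times $n^{-3/2}$. So the conditional second moment of $Y$ is at least a constant times $n^{-2}$. As the $\xi_i$ are independent and bounded, the conditional fourth moment is at most a constant times the square of the second. By the Paley–Zygmund inequality, $|Y|\ge c_1/n$ with conditional probability at least some fixed $c_1>0$.

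Take any decomposition $r=B+W$. Let $V$ be the variation of $B$ on the block and $U$ the sum of $W_i^2$ there. Then $|Y|\le V+\sqrt{2U/n}$, so $|Y|\ge c_1/n$ forces $V+U\ge c_2/n$ for a fixed $c_2>0$. Almost surely, these lower bounds have an infinite sum, which excludes (11).

The same lemma gives $\sum\gamma_k|\xi_k-r_{k-1}|=\infty$ for every $\alpha\le1$. ∎

Thus finite variation certifies no schedule in this family, although the ordinary sample average ($\alpha=1$) is safe.

## VI. Conclusions

For matrix learning rates, the information missing from the spectral radius test is the denoising energy (4). It determines the worst-case growth exponent up to a factor of optimal order $d$, and it decides boundedness exactly. The converse statements keep the schedule fixed and allow all admissible feature vectors. A restricted feature map, or a coupling between rates and data such as that of RLS, can make a particular algorithm more stable than its schedule alone guarantees.

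## Appendix

This appendix proves Theorem 3. Write $x_k=w_k-w_*$ and $h_k=g_kg_k^Tx_k$. By Lemma 1 with $M_k=I$ and $\mu_k=1$, the possible gradients are exactly the vectors with

$$\|h_k\|^2\le h_k^Tx_k. \tag{16}$$

We adapt the usual auxiliary sequence of heavy-ball analysis [22]. Put

$$G_k=(1-\beta)\sum_{j\ge0}\beta^jM_{k+j},\qquad z_k=x_k-\frac\beta{1-\beta}G_km_k.$$

Since $G_k=(1-\beta)M_k+\beta G_{k+1}$, system (12) is equivalent to

$$z_{k+1}=z_k-G_kh_k,\qquad m_{k+1}=\beta m_k+(1-\beta)h_k. \tag{17}$$

Let $B_k$ have finite variation, and put $Y_k=G_k-(\operatorname{tr}G_k)B_k$. Then $Y_k-\beta Y_{k+1}$ differs from $(1-\beta)(M_k-(\operatorname{tr}M_k)B_k)$ by a summable sequence. A bounded sequence $Y_k$ is square-summable exactly when $Y_k-\beta Y_{k+1}$ is. Hence (11), with $\mu_k=1$, holds for $M_k$ if and only if it holds for $G_k$.

*Sufficiency.* Put $c_k=\operatorname{tr}G_k$. As in Theorem 2, there is a path $P_k$ of finite variation in a compact set of positive definite matrices such that $P_k^{-1}G_k=c_kI+F_k$ with $\sum\|F_k\|^2<\infty$. From (16) and (17),

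$$|z_{k+1}|_{P_k}^2-|z_k|_{P_k}^2\le-(2-\bar\eta)c_k\|h_k\|^2+\frac{2\beta\bar\eta}{1-\beta}c_k\|h_k\|\|m_k\|+\|F_k\|\|h_k\|\|z_k+z_{k+1}\|. \tag{18}$$

Since $\beta c_{k+1}\le c_k$,

$$\frac\beta{1-\beta}\sqrt{c_k}\,\|m_k\|\le\sum_{j=1}^k\beta^{j/2}\sqrt{c_{k-j}}\,\|h_{k-j}\|.$$

By Young's convolution inequality, the first two terms on the right of (18), summed over $k<n$, are at most

$$-\Big(2-\bar\eta\,\frac{1+\sqrt\beta}{1-\sqrt\beta}\Big)\sum_{k<n}c_k\|h_k\|^2.$$

The bracket is positive. Apply the arithmetic–geometric mean inequality to the last term of (18), and account for the changes of $P_k$. This gives a constant $L$ and summable $\varepsilon_k\ge0$ such that

$$\|z_n\|^2+\sum_{k<n}\|h_k\|^2\le L\|z_0\|^2+\sum_{k\le n}\varepsilon_k\|z_k\|^2.$$

Splitting off a tail with $\sum\varepsilon_k\le\frac12$ shows that $z_n$ is bounded and $h_k$ is square-summable. Hence $m_n$ and $x_n$ are bounded.

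*Necessity.* Suppose that (11) fails. Below, $L$ denotes constants depending only on $\beta,\underline\eta,\bar\eta$, and $\varepsilon>0$ is sufficiently small in terms of them. Corollary 1 for the rates $\varepsilon G_k$ provides an unbounded sequence with

$$\zeta_{k+1}=\zeta_k-G_kv_k,\qquad\|v_k\|^2\le\varepsilon\,v_k^T\zeta_k.$$

It never vanishes, and $r_k=\|v_k\|/\|\zeta_k\|\le\varepsilon$. Starting from $a_0=1$ and $m_0=0$, define

$$z_k=a_k\zeta_k,\qquad q_k=\frac{\|m_k\|}{\|z_k\|},\qquad\theta_k=\sqrt\varepsilon\,q_k^2-r_k^2,$$

$$a_{k+1}=\frac{a_k}{1+\theta_k},\qquad h_k=a_{k+1}\big(v_k+\theta_kG_k^{-1}\zeta_k\big),$$

and update $m_k$ by (17). The first equation of (17) then holds identically.

If $q_k\le\sqrt\varepsilon$, then $|\theta_k|\le\varepsilon$ and

$$\|h_k\|\le L(r_k+\varepsilon q_k)\|z_k\|. \tag{19}$$

Hence $\|z_{k+1}\|\ge(1-L\varepsilon)\|z_k\|$ and

$$q_{k+1}\le\tfrac{1+\beta}2\,q_k+Lr_k\le\sqrt\varepsilon.$$

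By induction, these bounds hold for all $k$. They imply $\sum_{k<n}q_k^2\le L\sum_{k<n}r_k^2$. Thus $\sum_{k<n}\theta_k\le0$, so $a_n\ge1$ and $z_n$ is unbounded.

The corresponding weight error is $x_k=a_k(\zeta_k+\pi_k)$ with $\|\pi_k\|\le Lq_k\|\zeta_k\|$, so it is unbounded too. It remains to check (16). The number $\zeta_k^TG_k^{-1}(\zeta_k+\pi_k)/\|\zeta_k\|^2$ lies in $[1/L,L]$. Therefore

$$(1+\theta_k)\frac{h_k^Tx_k}{\|z_k\|^2}\ge\frac{r_k^2}\varepsilon-Lr_kq_k+\frac{\sqrt\varepsilon\,q_k^2}L-Lr_k^2\ge\frac{r_k^2}{4\varepsilon}+\frac{\sqrt\varepsilon\,q_k^2}{2L}.$$

For small $\varepsilon$, (19) shows that the right side is at least $(1+\theta_k)\|h_k\|^2/\|z_k\|^2$. So (16) holds, and the run is generated by realizable samples with $\|g_k\|\le1$. ∎
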